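\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Wa}{\mathcal{W}_1}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\dd}{\mathsf{d}}

\title{Exponential turnpike property for generic costs:\\ particle systems with gradient interaction\\ and their mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of first-order particle systems and of their mean-field limit over a long horizon $T$. Every particle is controlled at a quadratic cost, and the interaction is a smooth bounded gradient field. The running cost also contains a confining state cost and a smooth bounded pair cost. No convexity or smallness is assumed. For an open and dense set of state costs, we prove that the static optimum consists of finitely many clusters, and that every optimal solution starting in a given ball stays within $1$-Wasserstein distance $C(e^{-\alpha t}+e^{-\alpha(T-t)}+1/N)$ of a steady state. The constants do not depend on $T$ or on the number of particles $N\le\infty$. The steady state depends on the solution and lies within $C(1/T+1/N)$ of the static optimum. In the mean-field problem, the order $1/T$ is attained for suitable initial data whenever there are at least two clusters. Hence, for these costs, the mean-field problem has an exponential turnpike at the static optimum if and only if this optimum is a single Dirac mass.
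\end{abstract}

\noindent\textbf{Keywords:} Exponential turnpike property, mean-field limit, optimal control, clusters, generic properties

\medskip
\noindent\textbf{AMS subject classification:} 49N80, 93C20, 35Q89, 37J51

\section{Introduction}

An optimal control problem on a long interval $[0,T]$ has the exponential turnpike property if its optimal solutions stay within $C(e^{-\alpha t}+e^{-\alpha(T-t)})$ of a steady state. The notion of a turnpike comes from mathematical economics \cite{DSS}. In the classical theorems, the steady state is the solution of the static optimization problem \cite{TZ}.

For a system of $N$ interacting particles, one needs constants that are independent of $N$ and a statement that covers the mean-field control problem \cite{FS}. Gugat, Herty and Segala \cite{GHS} obtained an integral estimate of this kind, and Herty and Zhou \cite{HZ} proved a pointwise exponential estimate for the state and the control. The estimate of \cite{HZ} assumes strict dissipativity at a consensus state $\delta_{\bar x}$. This excludes objectives that penalize crowding or ask for a spread-out population. Our aim is to find out what the turnpike is for such objectives.

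Several related results are available. For problems with noise we refer to \cite{BJ,CCDE,WY}. For deterministic mean-field games, long-time averages are studied in \cite{Car} under a monotonicity condition, and non-monotone models are studied in \cite{BK,CC}. The closest work is that of Bonnet-Weill, Colombo, Shishmintsev and Tr\'elat \cite{BCST}. They prove exponential turnpike theorems for nonlinear deterministic mean-field problems under second-order hypotheses at a stationary Pontryagin triple, by linearization and Riccati theory. The effect studied here is not captured by such a linearization: a small fraction of the particles may travel a large distance, from one cluster to another.

We add a pair cost to the model of \cite{HZ} and consider global minimizers with arbitrary compactly supported initial data. Our contributions are the following. (1) For every fixed interaction and pair cost, and for an open and dense set of state costs, the static optimum $\bar\mu$ is unique and consists of a finite number $K$ of nondegenerate clusters. Arbitrarily large $K$ occur on open sets of costs. (2) For these costs, each optimal solution has a steady state $\mu^*$ with $K$ clusters such that
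\[
\Wa(\mu_t,\mu^*)\le C\Big(e^{-\alpha t}+e^{-\alpha(T-t)}+\frac1N\Big),\qquad \Wa(\mu^*,\bar\mu)\le C\Big(\frac1T+\frac1N\Big).
\]
The first estimate also holds for the control. (3) For $N=\infty$ and every such cost with $K\ge2$, the order $1/T$ is attained by initial data arbitrarily close to $\bar\mu$. Thus the consensus situation of \cite{HZ} is the only generic one in which the static optimum itself is an exponential turnpike. The price for these results is a more special structure than in \cite{HZ,BCST}: we need a smooth bounded gradient interaction and a quadratic control cost.

The shift by $1/T$ has a simple explanation. Leaving a mass $\epsilon$ in the wrong cluster costs about $T\epsilon^2$, and moving it costs about $\epsilon$. A discrepancy of order $1/T$ also occurs in the linear turnpike theorem of Tr\'elat \cite{Tr}, where it comes from end-point conditions on monotone coordinates.

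The same mismatch of powers is the main difficulty in the proof. The dissipativity inequality is quadratic in $\Wa$ and the cheap control inequality is linear, so that together they give only algebraic decay. To obtain exponential decay, we show that far from $t=0$ and $t=T$ a particle changes cluster only in short isolated migrations. We then shift each migration forward and backward in time and average the resulting inequalities with a weight. This step was suggested by the change of time used in \cite{HZ} to estimate the control. It is also related to Nirenberg's difference quotients and to the monotonicity argument of Lasry and Lions \cite{LL}. From Lagrangian dynamics we borrow Mather's crossing lemma \cite{Mat} and Ma\~n\'e's idea of perturbing only the potential \cite{Man}.

Section \ref{sec2} introduces the problem and the class of costs. Section \ref{sec3} contains the dissipativity and cheap control inequalities, and Section \ref{sec4} the exponential estimate. The main results are Theorems \ref{thm-main} and \ref{thm-sharp}, together with the genericity Theorem \ref{thm-gen}, which is proved in Appendix \ref{appA}.

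\section{Preliminaries}\label{sec2}

Let $\mu_0$ be a compactly supported probability measure on $\R^d$. The mean-field problem $\mathcal Q_\infty(T,\mu_0)$ is to minimize
\begin{equation}\label{cost}
\int_0^T f(\mu_t,u_t)\,dt,\qquad f(\mu,u)=\int\Big(L+\frac12W*\mu+\frac12|u|^2\Big)d\mu,
\end{equation}
over Borel controls $u\in L^2(d\mu_t\,dt)$ and narrowly continuous distributional solutions of
\begin{equation}\label{meq}
\partial_t\mu+\nabla_x\cdot\big((P*\mu+u)\mu\big)=0,\qquad \mu|_{t=0}=\mu_0 .
\end{equation}
If $\mu_0$ is an empirical measure of $N$ points, the particle problem $\mathcal Q_N(T,\mu_0)$ is to minimize \eqref{cost} over $u_1,\dots,u_N\in L^2(0,T;\R^d)$, where
\begin{equation}\label{peq}
\dot x_i=\frac1N\sum_{j=1}^NP(x_i-x_j)+u_i,\qquad \mu_t=\frac1N\sum_{i=1}^N\delta_{x_i(t)} .
\end{equation}
In this case, integrals involving $u$ are averages over the pairs $(x_i,u_i)$. We treat all $N\in\mathbb N\cup\{\infty\}$ together, with $1/\infty=0$.

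\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $P=-\nabla U$, the functions $U$ and $W$ are smooth and even, and $P$ and $W$ are bounded together with all their derivatives.
\item[(ii)] $L$ belongs to the class $\mathcal L$ of $C^3$ functions with $x\cdot\nabla L(x)/|x|\to\infty$ as $|x|\to\infty$.
\end{itemize}
\end{assumption}

Radial interactions $P(x)=-\phi(|x|)x$, as used in opinion dynamics, are gradients. Assumption \ref{ass} is in force throughout the paper.

The control that keeps all particles at rest is $u=-P*\mu$. The static problem is therefore to minimize
\[
F(\mu)=f(\mu,-P*\mu)=\int L\,d\mu+\iiint\Gamma\,d\mu\,d\mu\,d\mu ,
\]
where $\Gamma(x,y,z)$ is the symmetrization of $\frac12W(x-y)+\frac12P(x-y)\cdot P(x-z)$. The first variation of $F$ is
\[
V[\mu]=L+3\iint\Gamma(\cdot,y,z)\,d\mu(y)\,d\mu(z).
\]
Let $\|\cdot\|_*$ be the dual norm of $C_b^2(\R^d)$. For probability measures, $\|\mu-\nu\|_*$ is at most the Wasserstein distance $\Wa(\mu,\nu)$ and at most the total variation of $\mu-\nu$. Since $\Gamma$ has bounded derivatives,
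\begin{equation}\label{taylor}
\begin{aligned}
\|V[\nu]-V[\mu]\|_{C^2(\R^d)}&\le C\|\nu-\mu\|_*,\\
\Big|F(\nu)-F(\mu)-\int V[\mu]\,d(\nu-\mu)\Big|&\le C\|\nu-\mu\|_*^2 .
\end{aligned}
\end{equation}
As $L$ is coercive, $F$ has minimizers. Each minimizer $\mu$ is supported in the set of minimum points of $V[\mu]$, which is compact.

Next, we rewrite the dynamic problem. A \emph{plan} is a probability measure $\eta$ on paths $x\in H^1(0,T;\R^d)$ with finite mean kinetic energy and initial law $\mu_0$. For $N<\infty$ we require that it is an empirical measure of $N$ paths. We write $\E$ for the integral with respect to $\eta$, and $\mu_t$ for the law of $x(t)$. The function $G(\mu)=\frac12\int U*\mu\,d\mu$ satisfies $\frac{d}{dt}G(\mu_t)=-\E[\dot x\cdot (P*\mu_t)(x)]$. Hence, with $u=\dot x-P*\mu_t$, the cost \eqref{cost} equals $\mathcal J(\eta)-G(\mu_0)$, where
\begin{equation}\label{J}
\mathcal J(\eta)=\int_0^T\Big(\frac12\E|\dot x(t)|^2+F(\mu_t)\Big)dt+G(\mu_T).
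\end{equation}
By the superposition principle \cite[Theorem 8.2.1]{AGS}, a narrowly continuous solution of a continuity equation with velocity in $L^2(d\mu_t\,dt)$ is the family of marginals of a plan concentrated on integral curves of this velocity. Conversely, averaging $\dot x(t)$ given $x(t)$ turns any plan into a solution of \eqref{meq} without increasing the cost. So every optimal solution of $\mathcal Q_N(T,\mu_0)$ is represented by a plan that minimizes $\mathcal J$. Such plans exist by the direct method, since $F$ is lower semicontinuous and bounded below, and $U$ grows at most linearly.

We now define the class of costs. For masses $m=(m_1,\dots,m_K)$ with $\sum m_k=1$ and positions $a=(a_1,\dots,a_K)$, set $\Phi(m,a)=F(\sum m_k\delta_{a_k})$. Derivatives in $m$ are taken within the hyperplane $\sum m_k=1$. Consider the following conditions.
\begin{itemize}
\item[(R1)] $F$ has a unique minimizer. It has the form $\bar\mu=\sum_{k=1}^K\bar m_k\delta_{\bar a_k}$, with $\bar m_k>0$ and distinct points $\bar a_k$, which we call the \emph{wells}.
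\item[(R2)] $\bar V:=V[\bar\mu]-\min V[\bar\mu]$ vanishes only at the wells, and $\nabla^2\bar V(\bar a_k)>0$.
\item[(R3)] The Hessian of $\Phi$ at $(\bar m,\bar a)$ is positive definite.
\end{itemize}
Under these conditions, put
\[
\bar A_I(x)=\int_I\Big(\frac12|\dot x|^2+\bar V(x)\Big)dt ,
\]
and let $\dd(y,z)$ be the infimum of $\bar A$ over paths of any duration from $y$ to $z$. This is a continuous metric. A \emph{connection} from $\bar a_k$ to $\bar a_l$ is a nonconstant solution of $\ddot\gamma=\nabla\bar V(\gamma)$ on $\R$ with $\gamma(-\infty)=\bar a_k$, $\gamma(+\infty)=\bar a_l$ and $\bar A_\R(\gamma)=\dd(\bar a_k,\bar a_l)$. Every segment of a connection realizes $\dd$. In particular, $k\ne l$ and $\gamma$ is injective. Moreover, $\frac12|\dot\gamma|^2=\bar V(\gamma)>0$.
\begin{itemize}
\item[(R4)] For every $l$, the smallest eigenvalue $\omega_l^2$ of $\nabla^2\bar V(\bar a_l)$ is simple, with unit eigenvector $\bn_l$, and every connection that ends at $\bar a_l$ satisfies
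\begin{equation}\label{lead}
\frac{(\gamma(t)-\bar a_l,\dot\gamma(t))}{|\gamma(t)-\bar a_l|}\longrightarrow\pm(\bn_l,-\omega_l\bn_l)\qquad\text{as }t\to+\infty .
\end{equation}
\end{itemize}
By time reversal, connections then also leave each well along $\pm\bn_l$. Condition (R4) is automatic for $d=1$.

\begin{definition}
A state cost $L\in\mathcal L$ is called regular if (R1)--(R4) hold.
\end{definition}

\begin{theorem}\label{thm-gen}
Fix $P$ and $W$ as in Assumption \ref{ass}. The regular costs form an open subset of $\mathcal L$ with respect to $\|\cdot\|_{C^2(\R^d)}$. For every $L\in\mathcal L$, every integer $r\ge3$ and every $\varepsilon>0$, there is a smooth $\psi$ with $\|\psi\|_{C^r(\R^d)}<\varepsilon$ such that $L+\psi$ is regular.
\end{theorem}

\begin{remark}
If $W=0$, then $F$ is minimized by a Dirac mass at a minimum point of $L$, so every regular cost has $K=1$. This is the situation of \cite{HZ}. Now let $W\ge0$. A measure with at most $K_0$ atoms has $F\ge\min L+W(0)/(2K_0)$. The uniform measure on the unit ball has $F\le\max_{|x|\le1}L+\frac12\|P\|_\infty^2+C\|W\|_{L^1}$. So, if $W$ is tall and narrow, all regular costs near a given $L$ have $K>K_0$.
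\end{remark}

From now on, except in the appendix, $L$ is regular. By (R3) and the implicit function theorem, there is a small closed ball $\mathcal M$ around $\bar m$ on which the equation $\partial_a\Phi(m,a)=0$ has a $C^1$ solution $a(m)$ with $a(\bar m)=\bar a$. We set
\[
\mu^m=\sum_{k=1}^K m_k\delta_{a_k(m)},\qquad g(m)=F(\mu^m),\qquad m\in\mathcal M .
\]
The steady states $(\mu^m,-P*\mu^m)$ are the candidates for the turnpike. The Hessian of $g$ is a Schur complement of the Hessian of $\Phi$, so $g$ is $C^2$ and strongly convex on $\mathcal M$. With the unit vectors $\be_k$ of $\R^K$, we have
\begin{equation}\label{dg}
\begin{aligned}
\partial_{a_k}\Phi(m,a)&=m_k\nabla V\Big[\sum m_i\delta_{a_i}\Big](a_k),\\
(\be_l-\be_k)\cdot\nabla g(m)&=V[\mu^m](a_l(m))-V[\mu^m](a_k(m)).
\end{aligned}
\end{equation}
Finally, we fix $\omega>0$ and open balls $B_k=B(\bar a_k,\rho)$ with disjoint closures such that $\nabla^2\bar V\ge2\omega^2$ on $\mathcal O:=\bigcup_kB_k$ and
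\begin{equation}\label{coll}
z\cdot\partial_a\Phi(m,a(m)+z)\ge\omega^2\sum_km_k|z_k|^2\qquad\text{for $(m,z)$ near $(\bar m,0)$.}
\end{equation}

\section{Cheap control property}\label{sec3}

In Sections \ref{sec3} and \ref{sec4}, $\mu_0$ is supported in $B(0,R)$ and $\eta$ is any optimal plan. All constants depend only on $d,P,W,L$ and $R$. We begin with the inequality that replaces the strict dissipativity assumption of \cite{HZ}.

\begin{lemma}\label{lem-diss}
Let $B$ be a closed ball containing the wells. There is $c>0$ such that every probability measure $\mu$ on $B$ satisfies
\[
F(\mu)-F(\bar\mu)\ge c\Big(\Wa(\mu,\bar\mu)^2+\int\bar V\,d\mu\Big).
\]
\end{lemma}

\begin{proof}
By (R1) and compactness, we may assume that $\Wa(\mu,\bar\mu)$ is small. Split $B$ into the Voronoi cells $Z_k$ of the wells. Let $m_k$ and $b_k$ be the mass and the barycenter of $\mu$ in $Z_k$, and set
\[
\nu=\sum m_k\delta_{b_k},\qquad s^2=\sum_k\int_{Z_k}|x-b_k|^2d\mu .
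\]
Then $s$ is small, $(m,b)$ is close to $(\bar m,\bar a)$, and $V[\nu]$ is $C^2$-close to $V[\bar\mu]$. By (R2),
\[
V[\nu](x)-V[\nu](b_k)-\nabla V[\nu](b_k)\cdot(x-b_k)\ge c|x-b_k|^2,\qquad x\in Z_k .
\]
Indeed, this follows from convexity near $\bar a_k$ and from the positivity of $\bar V$ elsewhere. Taylor's formula gives $\|\mu-\nu\|_*\le Cs^2$. Hence \eqref{taylor} yields
\begin{equation}\label{collapse}
F(\mu)\ge\Phi(m,b)+cs^2-Cs^4 .
\end{equation}
By (R3), we obtain $F(\mu)-F(\bar\mu)\ge c(s^2+|m-\bar m|^2+|b-\bar a|^2)$. This sum controls both $\Wa(\mu,\bar\mu)^2$ and $\int\bar V d\mu$.
\end{proof}

Next, we derive optimality conditions for single paths. Put
\[
V_t=V[\mu_t]-\min V[\bar\mu],\qquad A_I(x)=\int_I\Big(\frac12|\dot x|^2+V_t(x)\Big)dt,\qquad w(t)=\Wa(\mu_t,\bar\mu).
\]
By \eqref{taylor}, $\|V_t-\bar V\|_{C^2(\R^d)}\le Cw(t)$.

\begin{lemma}\label{lem-agent}
There is a family of paths of full $\eta$-measure, called agents, with the following properties. For $N<\infty$ the agents are the $N$ particles.
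\begin{itemize}
\item[(i)] Let $x_1,\dots,x_n$ be distinct agents, $n\le K+1$, and let $I=[a,b]\subset[0,T]$. If $\tilde x_i\in H^1(I)$ satisfy $\tilde x_i(a)=x_i(a)$ and $\tilde x_i(b)=x_{\pi(i)}(b)$ for a permutation $\pi$, then
\begin{equation}\label{exch}
\sum_iA_I(x_i)\le\sum_iA_I(\tilde x_i)+\frac CN\sum_i\int_I\min\{|x_i-\tilde x_i|^2,1\}\,dt .
\end{equation}
\item[(ii)] Every agent solves $\ddot x=\nabla V_t(x)$ and satisfies $|x|+|\dot x|+|\ddot x|\le C$.
\item[(iii)] Any two agents satisfy $|\dot x(t)-\dot y(t)|\le C|x(t)-y(t)|$ for $1\le t\le T-1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $N<\infty$. Let particle $i$ follow $\tilde x_i$ on $I$ and $x_{\pi(i)}$ afterwards. The empirical measure is unchanged outside $I$. On $I$ it changes by at most $\frac2N\sum_i\min\{|x_i-\tilde x_i|,1\}$ in the norm $\|\cdot\|_*$. Optimality and \eqref{taylor} give \eqref{exch}.

Let $N=\infty$, and put $\mathcal A(x)=A_{[0,T]}(x)+(U*\mu_T)(x(T))$. Take $\phi\in H^1$ with $\phi(0)=0$ and a bounded Borel set $Z$ of paths, and add $\phi$ to a fraction $\epsilon$ of $\eta|_Z$. Differentiating $\mathcal J$ at $\epsilon=0$ gives $\int_Z(\mathcal A(x+\phi)-\mathcal A(x))\,d\eta\ge0$. We let $\phi$ range over a countable dense set. It follows that $\eta$-almost every path minimizes $\mathcal A$ among all paths with the same initial point. We apply this to the $n$ modified paths above and sum. The contributions from outside $I$ cancel, which proves \eqref{exch}.

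(ii) In both cases, the Euler--Lagrange conditions are $\ddot x=\nabla V_t(x)$ and $\dot x(T)=(P*\mu_T)(x(T))$. Choose $R_0\ge R$ such that $x\cdot\nabla V[\mu](x)\ge|x|$ for $|x|\ge R_0$ and all $\mu$. Then $|x|''\ge1$ wherever $|x|>R_0$. An excursion into this region must therefore last until time $T$, where $|x|'\le\|P\|_\infty$. Hence $|x|\le R_0+\|P\|_\infty^2$, and $\ddot x$ is bounded. The bound on $\dot x$ follows by interpolation if $T\ge1$, and from the terminal condition if $T<1$.

(iii) This is Mather's crossing argument \cite{Mat}. The difference $z=x-y$ solves $\ddot z=M(t)z$ with $|M|\le C$. Suppose that $\lambda=|\dot z(t)|>0$ and $|z(t)|\le s^2\lambda$ for some $s\le1$. On $I=[t-s,t+s]$ we then have
\[
z(t')=(t'-t)\dot z(t)+O(s^2\lambda),\qquad \dot z(t')=\dot z(t)+O(s^2\lambda).
\]
Let $\tilde z$ be affine with $\tilde z(t-s)=z(t-s)$ and $\tilde z(t+s)=-z(t+s)$. Then $|z|+|\tilde z|+|\dot{\tilde z}|\le Cs\lambda$. We apply \eqref{exch} to the two paths $\frac12(x+y\pm\tilde z)$, which exchange the end points of $x$ and $y$. The midpoint is unchanged, so the sum of the potentials changes by $O(|z|^2+|\tilde z|^2)$. We obtain $\int_I|\dot z|^2\le Cs^3\lambda^2$. The left side is at least $2s\lambda^2-Cs^3\lambda^2$, so this is impossible for a small fixed $s$.
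\end{proof}

Fix a closed ball $B$ that contains $\mathcal O$ and all agents. Let $\bar\mu_N$ minimize $F$ among empirical measures of $N$ points of $B$, and let $\bar\mu_\infty=\bar\mu$. Rounding the masses $\bar m_k$ shows that $F(\bar\mu_N)\le F(\bar\mu)+CN^{-2}$. Hence $\Wa(\bar\mu_N,\bar\mu)\le C/N$ by Lemma \ref{lem-diss}. Define
\[
\mathcal E(t)=\frac12\E|\dot x(t)|^2+F(\mu_t)-F(\bar\mu_N)\ge0 .
\]
Lemma \ref{lem-diss} and the bound $|w'|\le\E|\dot x|\le\sqrt{2\mathcal E}$ give, for every interval $I$ of length at least $1$,
\begin{equation}\label{diss}
w^2+\E\Big(\frac12|\dot x|^2+\bar V(x)\Big)\le C(\mathcal E+N^{-2}),\qquad \sup_Iw^2\le C\int_I(\mathcal E+N^{-2})\,dt .
\end{equation}

\begin{lemma}\label{lem-cheap}
For $0\le a\le b-2\le T-2$ and $0<s\le T/2-1$, we have
\begin{align}
\int_a^b\mathcal E\,dt&\le C\Big(w(a)+w(b)+\frac1N\Big),\label{cheap}\\
E(s):=\int_s^{T-s}\mathcal E\,dt&\le C\Big(\frac1s+\frac1N\Big).\label{alg}
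\end{align}
\end{lemma}

\begin{proof}
On $[a,a+1]$, move $\mu_a$ to $\bar\mu_N$ along the segments of a $\Wa$-optimal coupling. For $N<\infty$ this coupling can be chosen as a permutation. Rest until time $b-1$, move to $\mu_b$ in the same way, and then continue with $\eta$. Since $B$ is bounded and $F$ is $\Wa$-Lipschitz on measures on $B$, the first move costs at most $F(\bar\mu_N)+C\Wa(\mu_a,\bar\mu_N)$. The second is estimated likewise. Optimality gives \eqref{cheap}.

By \eqref{diss} and \eqref{cheap}, $E\le C_1(\sqrt{-E'}+1/N)$. If $E(s)>2C_1/N$, then the same holds on $[0,s]$, and $(1/E)'\ge(2C_1)^{-2}$ there. This gives $E(s)\le4C_1^2/s$.
\end{proof}

We record the consequences for single agents in terms of
\[
\theta(t)=\min\{t,\,T-t,\,N\}.
\]

\begin{lemma}\label{lem-int}
Let $\theta=\theta(t_0)$ be large, and let $I_0=[t_0-\theta/2,t_0+\theta/2]$.
\begin{itemize}
\item[(i)] We have $\sup_{I_0}w^2+\int_{I_0}w^2dt+\E\bar A_{I_0}(x)\le C/\theta$.
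\item[(ii)] In the situation of Lemma \ref{lem-agent}(i) with $I\subset I_0$,
\begin{equation}\label{almost}
\sum_i\bar A_I(x_i)\le\sum_i\bar A_I(\tilde x_i)+C\sqrt{|I|/\theta}.
\end{equation}
\item[(iii)] There are agents $y_1,\dots,y_K$, called residents, such that $\sup_{I_0}(|y_k-\bar a_k|+|\dot y_k|)\to0$ as $\theta\to\infty$, uniformly in $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{diss} and \eqref{alg} with $s=\theta/2$, because $\theta\le N$. Part (ii) follows from \eqref{exch}, because $\int_Iw\,dt+|I|/N\le C\sqrt{|I|/\theta}$. For (iii), note that $\mu_{t_0}(B_k)\ge\bar m_k/2$. By (i), some agent $y_k$ has $y_k(t_0)\in B_k$ and $\bar A_{I_0}(y_k)\le C/\theta$. The integrand of this action is nonnegative and uniformly Lipschitz in time, so it tends to zero uniformly on $I_0$. The claim follows from (R2).
\end{proof}

Two remarks close this section.
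\begin{itemize}
\item In \cite{FS,HZ}, a Lipschitz bound on the feedback is imposed as a constraint. We impose none. By Lemma \ref{lem-agent}(iii), the optimal control is nevertheless a Lipschitz feedback on $[1,T-1]$, uniformly in $N$ and $T$.
\item For $K\ge2$, the cost of the comparison control in \eqref{cheap} is linear in the mass that changes well. This is why \eqref{alg} is only algebraic.
\end{itemize}

\section{Exponential turnpike property}\label{sec4}

We first describe the motion of one agent. Then we bound the distance from $\mu_t$ to the family $\mu^m$ by the mass of the agents that change well near time $t$. Finally, we show that this mass decays exponentially.

\subsection{Estimate for a single agent}

Let $\theta(t_0)$ be large, so that $\nabla^2V_t\ge\omega^2$ on $\mathcal O$ for $t\in I_0$. Suppose that two agents lie in the same ball $B_k$ during $[s_1,s_2]\subset I_0$. Their difference $z$ satisfies $|z|''\ge\omega^2|z|$ wherever $z\ne0$. By the maximum principle and Lemma \ref{lem-agent}(iii),
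\begin{equation}\label{decay}
|z(t)|+|\dot z(t)|\le C\big(|z(s_1)|e^{-\omega(t-s_1)}+|z(s_2)|e^{-\omega(s_2-t)}\big),\qquad s_1\le t\le s_2 .
\end{equation}

We also need a standard invariance property of cones. Fix a well $\bar a_l$, let $\Omega=(\nabla^2\bar V(\bar a_l))^{1/2}$, and let $\Pi$ be the orthogonal projection onto $\bn_l^\perp$. For a path $z$, put $\zeta^\pm=\Omega z\pm\dot z$ and $\zeta=(\zeta^+,\zeta^-)$.

\begin{lemma}\label{lem-cone}
For every $\vartheta\in(0,1)$ there is $\varepsilon>0$ with the following property. Along a nonzero solution of $\ddot z=M(t)z$ with $|M-\Omega^2|\le\varepsilon$, the inequality $|\Pi\zeta^-|\le\vartheta|\zeta|$ persists forward in time, and $|\Pi\zeta^+|\le\vartheta|\zeta|$ persists backward in time.
\end{lemma}

\begin{proof}
For $d=1$ we have $\Pi=0$. Otherwise, let $\omega'>\omega_l$ be the second eigenvalue of $\Omega$, and let $\zeta'=(\zeta^+,\bn_l\cdot\zeta^-)$. From $\dot\zeta^\pm=\pm\Omega\zeta^\pm+O(\varepsilon|\zeta|)$ we get
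\[
\frac{d}{dt}|\Pi\zeta^-|\le-\omega'|\Pi\zeta^-|+C\varepsilon|\zeta|,\qquad \frac{d}{dt}|\zeta'|\ge-\omega_l|\zeta'|-C\varepsilon|\zeta| .
\]
For small $\varepsilon$, the ratio $|\Pi\zeta^-|/|\zeta'|$ is thus strictly decreasing whenever $|\Pi\zeta^-|=\vartheta|\zeta|$. Time reversal gives the second claim.
\end{proof}

The next lemma shows that an agent which leaves $\mathcal O$ passes quickly to another well and then stays there for a long time.

\begin{lemma}\label{lem-single}
There are $D\ge1$, $\kappa\in(0,1/4]$ and $\theta_0$ such that the following holds. If $\theta(t)\ge\theta_0$ and an agent satisfies $x(t)\notin\mathcal O$, then there are $k\ne l$ with
\[
x\in B_k\ \text{ on }[t-\kappa\theta(t),t-D],\qquad x\in B_l\ \text{ on }[t+D,t+\kappa\theta(t)] .
\]
\end{lemma}

\begin{proof}
Suppose that the claim fails for $D=n$, $\kappa=1/n$ and $\theta_0=n^3$, for every $n\ge4$. We obtain optimal plans, agents $x_n$ and times $t_n$ with $\theta_n=\theta(t_n)\ge n^3$. Translate $t_n$ to $0$. On $I_n=[-2\theta_n/n,2\theta_n/n]$, the potentials converge to $\bar V$ in $C^2$ uniformly in time, and the error in \eqref{almost} tends to zero.

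Let $|s_n|\le\theta_n/n$ and $x_n(s_n)\notin\mathcal O$. A subsequence of $x_n(s_n+\cdot)$ converges in $C^1_{\rm loc}$ to a bounded solution $\gamma$ of $\ddot\gamma=\nabla\bar V(\gamma)$. Comparing in \eqref{almost} with a path that waits at a well, we find $\bar A_\R(\gamma)<\infty$. Thus $\gamma$ joins two wells $\bar a_k$ and $\bar a_l$, and it is nonconstant. Now compare on $[s_n-s,s_n+s]$ with a path that moves to $\bar a_k$ in unit time, follows an almost optimal path to $\bar a_l$, waits there, and rejoins $x_n$ in unit time. Letting $n\to\infty$ and then $s\to\infty$ gives $\bar A_\R(\gamma)\le\dd(\bar a_k,\bar a_l)$. So $\gamma$ is a connection.

First take $s_n=0$, and let $\gamma$ be the resulting connection from $\bar a_k$ to $\bar a_l$. The claim fails for these $k$ and $l$. The two cases are symmetric, so we assume that the second inclusion fails along a subsequence. Choose $s_0$ with $\gamma\in B_l$ on $[s_0,\infty)$, and let $s_n$ be the first exit time of $x_n$ from $B_l$ after $s_0$. Then $s_n\to\infty$ and $s_n\le\theta_n/n$. This sequence produces a second connection $\gamma'$, from $\bar a_l$ to some $\bar a_p$. The same comparison on $[-s,s_n+s]$ gives
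\begin{equation}\label{two}
\bar A_\R(\gamma)+\bar A_\R(\gamma')\le\dd(\bar a_k,\bar a_p).
\end{equation}
By (R4), the directions of $\gamma-\bar a_l$ and $\gamma'-\bar a_l$ tend to $\bn_l$ or $-\bn_l$ as these curves approach $\bar a_l$.

\emph{Case 1: the two signs agree.} Take points $b$ on the final part of $\gamma$ and $b'$ on the initial part of $\gamma'$, both at a small distance $r$ from $\bar a_l$. Then $|b-b'|=o(r)$. Moving along the segment with speed $r$ gives $\dd(b,b')=o(r^2)$, whereas $\dd(b,\bar a_l)\ge cr^2$ by (R2). This shortcut contradicts \eqref{two}.

\emph{Case 2: the signs are opposite.} Let $y_l$ be a resident for the $n$-th plan, and consider $z=x_n-y_l$ on $[s,s_n-s]$. Given $\vartheta$, take first $s$ and then $n$ large. By (R4) and Lemma \ref{lem-int}(iii), $|\Pi\zeta^\pm|\le\vartheta|\zeta|$ holds at both end points, and $z\cdot\bn_l$ has opposite signs there. By \eqref{decay}, both agents are close to $\bar a_l$ on the whole interval. Hence Lemma \ref{lem-cone} applies and gives $|\Pi z|\le C\vartheta|\zeta|$ throughout. At a time when $z\cdot\bn_l=0$, Lemma \ref{lem-agent}(iii) yields
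\[
|\zeta|\le C|z|=C|\Pi z|\le C\vartheta|\zeta| .
\]
For small $\vartheta$ this forces $\zeta=0$ at that time, and thus $z\equiv0$. This is a contradiction.
\end{proof}

The lemma remains true if we decrease $\kappa$ and increase $\theta_0$. We always keep $\kappa\theta_0\ge8D$. In the interval $\{\theta\ge\theta_0\}$, the times at which an agent is outside $\mathcal O$ then form groups of diameter less than $D$, separated by more than $8D$. We call the first time $\tau$ of a group a \emph{migration time}. Its \emph{direction} is $v=\be_l-\be_k$, where $k$ and $l$ are given by Lemma \ref{lem-single} at $t=\tau$.

The \emph{label} $\iota(t)$ of the agent is the right-continuous step function which jumps from $k$ to $l$ at each migration time and satisfies $x(t)\in B_{\iota(t)}$ whenever $t$ has distance at least $D$ from all migration times. We define the mass vector and the migration measure by
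\[
m(t)=\E\,\be_{\iota(t)},\qquad j=\E\sum_\tau\delta_\tau .
\]

\subsection{Estimate for the solution}

Fix $t_0$ with $\theta=\theta(t_0)\ge2\theta_0$, and fix residents $y_k$ for $t_0$. In this subsection and the next, we translate $t_0$ to $0$ and work in the \emph{window} $[-S,S]$, where $S=\kappa\theta/8\ge2D$.

For $|\tau|\le2S$ we have $\kappa\theta(\tau)\ge4S$. So an agent has at most one migration time in $[-2S,2S]$. If it has one, it lies in $B_k$ on $[-2S,\tau-D]$ and in $B_l$ on $[\tau+D,2S]$. We call the agent a \emph{migrant} if $|\tau|\le S$. The first observation is that migrations in one window cannot cancel each other.

\begin{lemma}\label{lem-cycle}
If $\kappa$ is small enough, and then $\theta_0$ is large enough, there is $p\in\{1,\dots,K\}^K$ such that $p\cdot v\ge1$ for all migrants. Moreover, $|m(t)-\bar m|\le C\theta^{-1/2}$ for $|t|\le3S/2$.
\end{lemma}

\begin{proof}
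Draw an arrow from $k$ to $l$ if some migrant has direction $\be_l-\be_k$. Suppose that migrants $x_1,\dots,x_n$, $n\le K$, form a directed cycle. On $I=[-3S/2,3S/2]$ each of them has action $\bar A_I\ge c$. By \eqref{decay} and Lemma \ref{lem-int}(iii), their distances to the respective wells at the end points of $I$ tend to zero as $\theta\to\infty$.

Let each of these agents instead wait at its initial well, and then take the end point of the migrant that arrives at this well. The new total action tends to zero as $\theta\to\infty$. So \eqref{almost} gives $c\le o(1)+C\sqrt\kappa$, which is false for small $\kappa$ and large $\theta_0$. The graph therefore has no directed cycle, and we can number its vertices so that every arrow increases the number. This numbering is $p$.

Since each migration has action at least $c$, Lemma \ref{lem-int}(i) gives $j([-2S,2S])\le C/\theta$. This bounds $|m_k(t)-\mu_t(B_k)|$. Finally, $|\mu_t(B_k)-\bar m_k|\le Cw(t)\le C\theta^{-1/2}$.
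\end{proof}

We now fix $\kappa$ and $\theta_0$. We take $\theta_0$ so large that $m(t)$ lies well inside $\mathcal M$ and that \eqref{coll} applies to the residents. Put $\beta=\omega/10$ and, for $H\ge1$,
\[
\hat\jmath=j|_{[-S,S]}+\delta_{-S}+\delta_S,\qquad q_H(t)=\int e^{-\beta|t-s|/H}\,d\hat\jmath(s),\qquad q=q_1 .
\]
The two Dirac masses account for everything that happens outside the window. We have $q\le q_H\le3$ and
\begin{equation}\label{slow}
q(t)+|m(t)-m(t_1)|\le Cq(t_1)e^{\beta|t-t_1|},\qquad t,t_1\in[-S,S].
\end{equation}

For an agent $x$, let $r(t)=x(t)-y_{\iota(t)}(t)$. Its derivative is always understood away from the migration time. By \eqref{decay}, a migrant satisfies $|r|+|\dot r|\le C(e^{-\omega|t-\tau|}+e^{-\omega(2S-|t|)})$. For $|t|\le3S/2$ we have $2S-|t|\ge|t-\tau|/5$, and so
\begin{equation}\label{rdecay}
|r(t)|+|\dot r(t)|\le Ce^{-2\beta|t-\tau|},\qquad |t|\le3S/2 .
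\end{equation}

\begin{lemma}\label{lem-slave}
For $|t|\le S$ and all $k$,
\[
|y_k(t)-a_k(m(t))|+|\dot y_k(t)|+\Wa(\mu_t,\mu^{m(t)})+\E|\dot x(t)|\le Cq(t).
\]
\end{lemma}

\begin{proof}
An agent that is not a migrant stays in one ball on $[-S+D,S-D]$. By \eqref{decay}, it satisfies $|r|+|\dot r|\le Ce^{-\omega(S-|t|)}$. Together with \eqref{rdecay}, this gives
\begin{equation}\label{Er}
\Wa\Big(\mu_t,\sum_km_k(t)\delta_{y_k(t)}\Big)+\E|\dot r(t)|\le\E\big(|r(t)|+|\dot r(t)|\big)\le Cq(t).
\end{equation}
It remains to estimate the residents. Fix $t_1\in[-S,S]$, and set
\[
m^1=m(t_1),\qquad z_k=y_k-a_k(m^1),\qquad b(t)=q(t_1)\cosh\beta(t-t_1).
\]
By \eqref{taylor}, \eqref{dg}, \eqref{slow} and \eqref{Er}, the equation $\ddot y_k=\nabla V_t(y_k)$ takes the form
\[
m_k^1\ddot z_k=\partial_{a_k}\Phi(m^1,a(m^1)+z)+O(b).
\]
Let $\|z\|^2=\sum m^1_k|z_k|^2$. Then \eqref{coll} gives $\|z\|''\ge\omega^2\|z\|-Cb$ wherever $z\neq0$. We have $b''=\beta^2b$ with $\beta<\omega$. Also $b(\pm S)\ge1/2$, because of the Dirac masses in $\hat\jmath$. The maximum principle yields $\|z\|\le Cb$ in the window. Hence $|z|+|\ddot z|\le Cq(t_1)$ at all times of the window within distance $1$ of $t_1$. By interpolation, $|\dot z(t_1)|\le Cq(t_1)$.
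\end{proof}

\subsection{Estimate on the migration}

We now use that a migrant gains nothing by migrating at time $\tau+h$ instead of $\tau$. It is essential that the constant in front of $q_H$ below does not grow with the size of the shift.

\begin{lemma}\label{lem-shift}
Let $1\le H\le S/2$ and $|h|\le H$. Every migrant with $|\tau|<S-H$ satisfies
\begin{equation}\label{shift}
\int_\tau^{\tau+h}v\cdot\nabla g(m(t))\,dt\le C\Big(q_H(\tau)+\frac HN\Big).
\end{equation}
Here the integral is oriented, and $C$ does not depend on $H$.
\end{lemma}

\begin{proof}
Write $Q=q_H(\tau)$ and $v=\be_l-\be_k$. Since $(|s-\tau|-H)_+\ge|s-\tau|/H-1$, we have
\begin{equation}\label{Q}
\sup_{|t-\tau|\le H}\big(q(t)+|m(t)-m(\tau)|\big)+\int_{\tau-H}^{\tau+H}q\,dt+e^{-\beta(S-H-|\tau|)}\le CQ .
\end{equation}
Together with \eqref{slow} for $t_1=\tau+h$, this gives
\begin{equation}\label{Q2}
q(t)+|m(t)-m(\tau)|\le CQe^{\beta|t-\tau-h|},\qquad|t|\le S .
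\end{equation}

We shift the motion of the migrant relative to the residents:
\[
x^h(t)=y_{\iota(t-h)}(t)+r(t-h),\qquad |t|\le S .
\]
Then $x^0=x$. The path $x^h$ has one jump, at $\tau+h$, which equals $(y_l-y_k)(\tau+h)-(y_l-y_k)(\tau)$. By Lemma \ref{lem-slave} and \eqref{Q}, this is $O(Q)$. By \eqref{rdecay} and \eqref{Q}, also $|x^h(\pm S)-x(\pm S)|\le CQ$. Three affine corrections on intervals of unit length turn $x^h$ into an admissible path in \eqref{exch} with $n=1$, and they change the action by $O(Q)$. The difference $x^h-x$ is bounded and decays exponentially outside $[\tau-H,\tau+H]$. So the last term of \eqref{exch} is at most $CH/N$, and
\begin{equation}\label{opt}
A_{[-S,S]}(x)\le A_{[-S,S]}(x^h)+C\Big(Q+\frac HN\Big),
\end{equation}
where the action of $x^h$ is computed separately on the two sides of the jump.

To compute this action, let $\hat V=V[\mu^{m(\tau)}]$ and $\hat a=a(m(\tau))$, and define
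\[
\lambda_i(t)=\frac12|\dot y_i(t)|^2+V_t(y_i(t)),\qquad
\varphi(s)=\frac12|\dot r(s)|^2+\hat V(\hat a_{\iota(s)}+r(s))-\hat V(\hat a_{\iota(s)}).
\]
With $i=\iota(t-h)$, the integrand of $A(x^h)$ equals $\lambda_i(t)+\varphi(t-h)$ up to an error of at most
\[
C\big(|r|+|\dot r|\big)(t-h)\,\Big(|\dot y_i(t)|+|y_i(t)-\hat a_i|+\|\nabla V_t-\nabla\hat V\|_\infty\Big).
\]
By \eqref{rdecay}, Lemma \ref{lem-slave} and \eqref{Q2}, this error is at most $CQe^{-\beta|t-\tau-h|}$. Its integral is $O(Q)$. Next, $|\varphi(s)|\le Ce^{-2\beta|s-\tau|}$, so by \eqref{Q} the integrals of $\varphi(t-h)$ and $\varphi(t)$ over the window differ by $O(Q)$. Subtracting the same expansion for $h=0$, we obtain
\[
A_{[-S,S]}(x^h)-A_{[-S,S]}(x)=-\int_\tau^{\tau+h}(\lambda_l-\lambda_k)\,dt+O(Q).
\]
Finally, $\lambda_l-\lambda_k=v\cdot\nabla g(m(t))+O(q(t))$ by \eqref{dg} and Lemma \ref{lem-slave}. Now \eqref{Q} and \eqref{opt} give \eqref{shift}.
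\end{proof}

Averaging over all migrants brings in the strong convexity of $g$.

\begin{lemma}\label{lem-flux}
There are $\alpha>0$ and $\theta_1\ge2\theta_0$ such that, for $\theta\ge\theta_1$, the value of $q$ at the center of the window satisfies
\[
q(0)\le C\Big(e^{-\alpha\theta}+\frac1N\Big).
\]
\end{lemma}

\begin{proof}
In this proof, $j$ is restricted to $[-S,S]$, and $\E$ is the integral over the migrants. Extend $m$ by constants outside the window, so that $m(t)-m(s)=\E[v\mathbf 1_{s<\tau\le t}]$ for all real $s<t$. For $1\le H\le S/2$, put
\[
J(t)=j((t,t+H]),\qquad \Lambda(t)=\nabla g(m(t+H))-\nabla g(m(t)).
\]
By Lemma \ref{lem-cycle}, $cJ(t)\le|m(t+H)-m(t)|\le CJ(t)$. Since $g$ is strongly convex,
\begin{equation}\label{conv}
|\Lambda(t)|\le CJ(t),\qquad \Lambda(t)\cdot(m(t+H)-m(t))\ge cJ(t)^2 .
\end{equation}
We add \eqref{shift} for $h=H$ and $h=-H$. For $|\tau|\ge S-H$ we use $|\Lambda|\le C$ instead. Thus every migrant satisfies
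\begin{equation}\label{second}
\int_{\tau-H}^\tau v\cdot\Lambda(t)\,dt\le C\Big(q_H(\tau)+\frac HN+H\mathbf 1_{|\tau|\ge S-H}\Big).
\end{equation}

Let $\chi(t)=e^{-\varepsilon|t|/H}$ with $0<\varepsilon\le\min\{\beta,1\}$, and let $\Sigma=\int_\R\chi J^2dt<\infty$. We multiply \eqref{second} by $\chi(\tau)$ and apply $\E$. For $t<\tau\le t+H$ we have $\chi(\tau)=\chi(t)(1+O(\varepsilon))$. By Fubini's theorem and \eqref{conv}, the left side becomes
\[
\int_\R\Lambda(t)\cdot\E\big[\chi(\tau)v\mathbf 1_{t<\tau\le t+H}\big]\,dt\ge(c-C\varepsilon)\Sigma .
\]
We fix $\varepsilon$, independently of $H$, so that this is at least $c\Sigma/2$.

For the right side, we use that
\begin{equation}\label{avg}
\int\psi\,dj\le\frac CH\int\psi J\,dt\qquad\text{if $\psi>0$ and $\log\psi$ is $(2\beta/H)$-Lipschitz.}
\end{equation}
This follows from $\int\psi J\,dt=\int\big(\int_{\tau-H}^\tau\psi\,dt\big)dj(\tau)$. We apply it twice, together with $\chi(t)\le\sqrt{\chi(t)\chi(s)}\,e^{\beta|t-s|/(2H)}$ and Young's convolution inequality:
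\begin{align*}
\int\chi q_H\,dj&\le\frac C{H^2}\iint\chi(t)e^{-\beta|t-s|/H}J(t)J(s)\,dt\,ds+2e^{-\varepsilon S/H}\\
&\le\frac CH\Sigma+2e^{-\varepsilon S/H}.
\end{align*}
The last term comes from the Dirac masses in $\hat\jmath$. By \eqref{avg} and the Cauchy--Schwarz inequality, $H\int\chi\,dj\le C\sqrt{H\Sigma}$. Altogether,
\[
\Sigma\le\frac CH\Sigma+\frac CN\sqrt{H\Sigma}+CHe^{-\varepsilon S/H},
\]
with $C$ independent of $H$.

Now fix $H\ge2C$, and choose $\theta_1$ such that $S\ge2H$ for $\theta\ge\theta_1$. Then $\Sigma\le C(e^{-\varepsilon S/H}+N^{-2})$. Since
\[
q(0)\le\int\chi\,dj+2e^{-\beta S}\le C\sqrt\Sigma+2e^{-\beta S},
\]
the claim holds with $\alpha=\varepsilon\kappa/(16H)$.
\end{proof}

\subsection{The turnpike estimate}

For finite $N$, Lemma \ref{lem-flux} allows a bounded number of migrations per unit time. The following lemma shows that their effect does not accumulate. It is in the spirit of Meshulam's boundedness theorem for iterated projections \cite{Mes}.

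\begin{lemma}\label{lem-chain}
Consider a finite sequence in $\mathcal M$ and a number $\delta>0$. Suppose that each step is a multiple of some $v=\be_l-\be_k$, and that $|v\cdot\nabla g|\le\delta$ at both end points of this step. Then the sequence has diameter at most $C\delta$, where $C$ does not depend on its length.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the set of directions $v$ that are used. We show by induction that the diameter is at most $C_n\delta$ if $\dim\operatorname{span}\mathcal D\le n$. We may take $C_0=0$. Let $C_g$ be a common Lipschitz constant of the functions $v\cdot\nabla g$. For a point $m$ of the sequence, put
\[
\mathcal D(m)=\{v\in\mathcal D:\ |v\cdot\nabla g(m)|\le(1+C_gC_{n-1})\delta\}.
\]
Suppose that some $\mathcal D(m)$ spans a proper subspace of $\operatorname{span}\mathcal D$. Follow the sequence forward or backward from $m$. As long as only directions in $\mathcal D(m)$ have been used, the current point is within $C_{n-1}\delta$ of $m$. Therefore the next direction belongs to $\mathcal D(m)$ as well. So the diameter is at most $2C_{n-1}\delta$.

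Otherwise, the projection of $\nabla g$ onto $\operatorname{span}\mathcal D$ is at most $C\delta$ at every point of the sequence, because there are only finitely many possible sets of directions. For any two of its points, strong convexity gives
\[
c|m-m'|^2\le(\nabla g(m)-\nabla g(m'))\cdot(m-m')\le C\delta|m-m'|.\qedhere
\]
\end{proof}

We can now prove the main result, for the particle system and the mean-field problem at once.

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass} hold, let $L$ be regular, and let $R>0$. There are $C,\alpha>0$ with the following property. Let $N\in\mathbb N\cup\{\infty\}$, $T>0$ and $\operatorname{supp}\mu_0\subset B(0,R)$. For every optimal solution $(\mu,u)$ of $\mathcal Q_N(T,\mu_0)$ there is $m^*\in\mathcal M$ such that the steady state $\mu^*=\mu^{m^*}$, $u^*=-P*\mu^*$ satisfies
\begin{equation}\label{main}
\Wa(\mu_t,\mu^*)+\int|u_t-u^*|\,d\mu_t\le C\Big(e^{-\alpha t}+e^{-\alpha(T-t)}+\frac1N\Big)
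\end{equation}
for almost every $t\in[0,T]$. The bound on the first term holds for every $t$. Moreover,
\begin{equation}\label{main2}
\Wa(\mu^*,\bar\mu)\le C\Big(\frac1T+\frac1N\Big).
\end{equation}
If $K=1$, then $\mu^*=\bar\mu$.
\end{theorem}

\begin{proof}
If $N<\theta_1$ or $T<2\theta_1$, we take $m^*=\bar m$ and use Lemma \ref{lem-agent}(ii). Otherwise, let $\epsilon(t)$ be the expression in parentheses in \eqref{main}. It suffices to consider $t\in[\theta_1,T-\theta_1]$. Lemmas \ref{lem-slave} and \ref{lem-flux}, applied in the window centered at $t$, give
\begin{equation}\label{local}
\Wa(\mu_t,\mu^{m(t)})+\E|\dot x(t)|+j([t-1,t+1])\le C\epsilon(t).
\end{equation}
We set $m^*=m(T/2)$ and claim that $|m(t)-m^*|\le C\epsilon(t)$.

Let $t_N=\min\{T/2,\max\{\theta_1,\alpha^{-1}\log N\}\}$. For $\theta_1\le t<t_N$ we have $\epsilon(t)\le3e^{-\alpha t}$. Summing the bound for $j$ over unit intervals yields
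\[
|m(t)-m(t_N)|+|m(T-t)-m(T-t_N)|\le Ce^{-\alpha t},\qquad\theta_1\le t\le t_N .
\]
This proves the claim if $t_N=T/2$, and in particular if $N=\infty$.

Let $t_N<T/2$, so that $\epsilon\le3/N$ on $[t_N,T-t_N]$. Let $\tau$ be a migration time in this interval, with direction $v$. By \eqref{local}, the variation of $m$ on $[\tau-1,\tau+1]$ is at most $C/N$. We apply Lemmas \ref{lem-shift} and \ref{lem-flux} in the window centered at $\tau$, with $H=1$ and $h=\pm1$ in \eqref{shift}. This gives $|v\cdot\nabla g(m(\tau))|\le C/N$. By \eqref{local}, only a bounded number of particles migrate at the same time, and we let them do so one after the other. The values of $m$ on $[t_N,T-t_N]$ then belong to a sequence as in Lemma \ref{lem-chain} with $\delta=C/N$. So they differ from $m^*$ by at most $C/N$, and the claim follows.

The map $m\mapsto\mu^m$ is Lipschitz with respect to $\Wa$. Hence \eqref{local} gives $\Wa(\mu_t,\mu^*)\le C\epsilon(t)$. Along almost every agent and for almost every $t$, we have $u_t-u^*=\dot x-P*(\mu_t-\mu^*)$. This proves \eqref{main}.

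By \eqref{alg} with $s=T/4$, there is $t\in[T/4,3T/4]$ with $\mathcal E(t)\le CT^{-1}(T^{-1}+N^{-1})$. For this $t$, \eqref{diss} gives $w(t)\le C(T^{-1}+N^{-1})$. Together with the bound on $\Wa(\mu_t,\mu^*)$, this proves \eqref{main2}. If $K=1$, then $\mathcal M$ is a single point.
\end{proof}

\begin{remark}
States and controls are uniformly bounded. Therefore \eqref{main} also holds for the quantity $\mathcal W_2(\mu_t,\mu^*)^2+\int|u_t-u^*|^2d\mu_t$, which corresponds to the estimates in \cite{HZ}.
\end{remark}

Finally, we show that $\mu^*$ cannot be replaced by $\bar\mu$ when there are several clusters.

\begin{theorem}\label{thm-sharp}
Let Assumption \ref{ass} hold, and let $L$ be regular with $K\ge2$. There are $c_*,\sigma_0>0$ with the following property. For $0<\sigma\le\sigma_0$ and $T\ge T_0(\sigma)$, there is $k\in\{1,\dots,K\}$ such that every optimal solution of $\mathcal Q_\infty(T,(1-\sigma)\bar\mu+\sigma\delta_{\bar a_k})$ satisfies
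\[
\Wa(\mu_{T/2},\bar\mu)\ge\frac{c_*}T .
\]
\end{theorem}

\begin{proof}
Let $\xi$ minimize \eqref{J} on the interval $[T/2,T]$ with initial measure $\bar\mu$. Write $\xi=\sum\bar m_i\xi_i$, where $\xi_i$ is a probability measure on paths starting at $\bar a_i$. The cost $\phi(m)$ of the plan $\sum m_i\xi_i$ is a polynomial in $m$, with second derivatives of size $O(T)$. So there is $p\in\R^K$ such that, for all probability vectors $m$,
\begin{equation}\label{tail}
\phi(m)\le\phi(\bar m)+p\cdot(m-\bar m)+CT|m-\bar m|^2 .
\end{equation}
We choose $k$ such that $p_k$ is the smallest entry of $p$.

Let $\eta$ be optimal for the initial measure in the statement, and suppose that $w(T/2)<c_*/T$, where $c_*\le1$. The constants $C$ below do not depend on $c_*$ or $\sigma$. Theorem \ref{thm-main} gives $w(t)\le c_*/T+Ce^{-\alpha t}$ for $t\le T/2+1$. By \eqref{cheap} and \eqref{diss}, also $w\le C(\sigma+1/T)^{1/2}$ on $[0,T/2]$. If $\sigma_0$ is small and $T$ is large, depending on $c_*$, it follows that
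\[
\int_0^{T/2}w\,dt\le c_*,\qquad w(T/2\pm1)\le\frac{2c_*}T .
\]
On $[T/2-1,T/2+1]$, replace $\eta$ by two straight moves which pass through $\bar\mu$ at time $T/2$, as in Lemma \ref{lem-cheap}. This increases the cost by at most $Cc_*/T$. Let $\eta^-$ be the restriction of the new plan to $[0,T/2]$, and let $\mathcal J^-$ be its running cost in \eqref{J}. Then
\begin{equation}\label{split}
\mathcal J^-+\phi(\bar m)\le\mathcal J(\eta)+\frac{Cc_*}T ,
\end{equation}
and the marginals of $\eta^-$ satisfy $\int_0^{T/2}\Wa(\mu_t^-,\bar\mu)\,dt\le2c_*$.

Under $\eta^-$, the paths that start at $\bar a_k$ and end at another well have mass at least $\sigma(1-\bar m_k)$. Let $\eta'$ be their normalized law, and let $m'$ be its final mass vector. Each of these paths has $\bar A\ge d_0:=\min_{i\ne l}\dd(\bar a_i,\bar a_l)>0$. We now let a mass $s\le\sigma(1-\bar m_k)$ of them stay at $\bar a_k$. That is, we consider $\eta^-+s(\delta_{\bar a_k}-\eta')$, where $\bar a_k$ stands for the constant path. By \eqref{taylor}, its running cost is at most
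\[
\mathcal J^--s(d_0-Cc_*)+CTs^2 .
\]
Its final mass vector is $m=\bar m+s(\be_k-m')$, and we continue it with $\sum m_i\xi_i$. By the choice of $k$, we have $p\cdot(\be_k-m')\le0$. For small $c_*$, the optimality of $\eta$, \eqref{tail} and \eqref{split} therefore give
\[
0\le\frac{Cc_*}T-\frac{d_0}2s+C_1Ts^2 .
\]
For $T\ge T_0(\sigma)$ we may take $s=d_0/(4C_1T)$. We obtain $Cc_*\ge d_0^2/(16C_1)$, which is false if $c_*$ is small.
\end{proof}

\begin{remark}
For fixed $\sigma$, one index $k$ serves for an unbounded set of horizons. So, for a regular cost, the estimate $\Wa(\mu_t,\bar\mu)\le C(e^{-\alpha t}+e^{-\alpha(T-t)})$ holds for all optimal solutions of the mean-field problem if and only if $K=1$. This remains true if $C$ and $\alpha$ may depend on $\mu_0$.
\end{remark}

\begin{remark}
For $K\ge2$, the term $1/N$ cannot be dropped from the bound on $\Wa(\mu_t,\bar\mu)$ that results from \eqref{main} and \eqref{main2}. Indeed, $\mu_t(B_1)$ is a multiple of $1/N$, and $\bar m_1\in(0,1)$ has distance at least $c/N$ from these multiples for infinitely many $N$. We do not claim that the term $1/N$ is optimal in \eqref{main} alone.
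\end{remark}

\appendix
\section{Proof of Theorem \ref{thm-gen}}\label{appA}

We use two classical results. The first is the strong stable manifold theorem \cite[Chapter 2]{SSTC}, in the following form. Let $\bar V\in C^3$ have a nondegenerate minimum at $\bar a_l$, and let the smallest eigenvalue of its Hessian be simple. The local stable and unstable manifolds of $(\bar a_l,0)$ for $\ddot\gamma=\nabla\bar V(\gamma)$ are $C^1$ and have dimension $d$. The stable manifold contains an invariant $C^1$ manifold of dimension $d-1$, the strong stable manifold, which is tangent to $\{(z,-\Omega z):z\perp\bn_l\}$. Every orbit of the stable manifold outside it satisfies \eqref{lead}. The second result is a case of the Sard--Smale theorem \cite{Sm}: a $C^1$ Fredholm map of negative index between second countable Banach manifolds has meagre range.

\begin{lemma}\label{lem-open}
Conditions (R1)--(R3) together are open with respect to $\|\cdot\|_{C^2(\R^d)}$, and so are (R1)--(R4). Suppose that $L$ satisfies (R1)--(R3), and that $\psi\in C^3$ is small in $C^2$ and vanishes together with its gradient at the wells. Then $L+\psi$ has the same static optimum as $L$, and $\bar V$ is replaced by $\bar V+\psi$.
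\end{lemma}

\begin{proof}
Let $L$ satisfy (R1)--(R3), and let $L'$ be $C^2$-close to $L$. All minimizers of the new functional $F'$ are supported in a fixed ball, and by (R1) they are close to $\bar\mu$. The proof of \eqref{collapse} applies to $F'$. Hence these minimizers have $K$ atoms, with $(m,a)$ close to $(\bar m,\bar a)$. There $\Phi'$ has a positive definite Hessian and at most one critical point. This gives (R1), (R3) and the last assertion of the lemma. The new first variation is $C^2$-close to $V[\bar\mu]$. So its minimum points lie in $\mathcal O$, with at most one in each ball. The atoms are minimum points, and (R2) follows.

Now let $L$ satisfy (R4) as well. Simple eigenvalues remain simple. Suppose that $L_n\to L$ in $C^2$ and that $L_n$ has a connection $\gamma_n$ in the strong stable manifold of its well $\bar a_l^n$. Normalize time so that $0$ is the last time at which $\gamma_n\notin B_l$. The $\gamma_n$ are uniformly bounded, because $|\gamma_n|$ is strictly convex where it is large. A subsequence converges in $C^1_{\rm loc}$ to a solution $\gamma$ for $\bar V$. Since $\limsup_n\dd_n\le\dd$ locally uniformly, every segment of $\gamma$ realizes $\dd$. So $\gamma$ has finite action and is a connection ending at $\bar a_l$.

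By \eqref{lead}, for a large fixed $s$ and all large $n$, the path $z=\gamma_n-\bar a_l^n$ is small at time $s$ and satisfies $|\Pi\zeta^-|\le|\zeta|/2$ there. On $[s,\infty)$ the function $|z|$ is convex and tends to zero, so it stays small. By Lemma \ref{lem-cone}, the inequality holds for all $t\ge s$. But for large $n$, the ratio $|\Pi\zeta^-|/|\zeta|$ is eventually close to $1$ along every orbit in the strong stable manifold for $L_n$. This is a contradiction.
\end{proof}

The next proof uses a quadratic perturbation, as in smooth variational principles \cite{BP}. That a second variation can force a minimizer to have finite support is known from mildly repulsive interaction energies \cite{CFP}.

\begin{lemma}\label{lem-dense1}
Every $L\in\mathcal L$ has arbitrarily $C^r$-small perturbations that satisfy (R1)--(R3).
\end{lemma}

\begin{proof}
Choose an integer $s$ with $2s>d+r$. The kernel $k_s$ with Fourier transform $(1+|\xi|^2)^{-s}$ belongs to $C^r_b$, and $\|\sigma\|_{-s}^2=\int k_s*\sigma\,d\sigma$ is the squared $H^{-s}$ norm of a signed measure $\sigma$. For $\varepsilon>0$, let $\bar\mu$ minimize $F(\mu)-\varepsilon\|\mu\|_{-s}^2$. As for $F$, a minimizer exists and has compact support.

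Let $X$ be the space of measures $\sigma=\phi\bar\mu$ with $\phi$ bounded and $\int\phi\,d\bar\mu=0$. The second variation at $\bar\mu$ is nonnegative on $X$, and $\Gamma$ is smooth. Hence
\[
\varepsilon\|\sigma\|_{-s}^2\le3\iiint\Gamma\,d\bar\mu\,d\sigma\,d\sigma\le C\|\sigma\|_{-s-1}^2,\qquad\sigma\in X .
\]
On distributions supported in a fixed compact set, the embedding $H^{-s}\subset H^{-s-1}$ is compact. So $X$ has finite dimension, which means that $\bar\mu$ has finite support.

Let $\psi_0\ge0$ be smooth with $\|\psi_0\|_{C^r}\le1$, and let it vanish exactly on this support, with positive definite Hessians there. Put $L_1=L-2\varepsilon k_s*\bar\mu+\varepsilon\psi_0$. Then $\|L_1-L\|_{C^r}\le C\varepsilon$. Expanding $\|\mu-\bar\mu\|_{-s}^2$ and using the minimality of $\bar\mu$, we find that the new static cost satisfies
\begin{equation}\label{growth}
F_1(\mu)-F_1(\bar\mu)\ge\varepsilon\|\mu-\bar\mu\|_{-s}^2+\varepsilon\int\psi_0\,d\mu .
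\end{equation}
This proves (R1). The measure $\bar\mu$ also minimizes $F_1(\mu)-\varepsilon\int\psi_0\,d\mu$. So $\bar V_1\ge\varepsilon\psi_0$, which proves (R2). Finally, let $\mu=\sum m_k\delta_{a_k}$ with $(m,a)$ near $(\bar m,\bar a)$. The last term of \eqref{growth} is at least $c|a-\bar a|^2$. Testing with cut-off functions that equal $1$ near one well gives $\|\mu-\bar\mu\|_{-s}\ge c|m-\bar m|$. So $\Phi_1$ grows quadratically, which proves (R3).
\end{proof}

The last step is a transversality argument of Kupka--Smale type. For such arguments with perturbations of the potential, see \cite{RR}.

\begin{lemma}\label{lem-dense2}
Every $L$ satisfying (R1)--(R3) has arbitrarily $C^r$-small perturbations that are regular.
\end{lemma}

\begin{proof}
We may assume $d\ge2$. By Lemma \ref{lem-open}, a small perturbation that is quadratic near each well makes the smallest eigenvalues simple. Let $\mathcal X$ be the separable Banach space of $C^r$ functions that vanish on $\mathcal O$ and outside a fixed open ball containing $\overline{\mathcal O}$. For small $\psi\in\mathcal X$, the cost $L+\psi$ satisfies (R1)--(R3) with potential $\bar V+\psi$.

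Fix $k\ne l$. Take a small $(d-1)$-sphere $\mathbb S^u$ around $(\bar a_k,0)$ in the local unstable manifold, and a small $(d-2)$-sphere $\mathbb S^{ss}$ around $(\bar a_l,0)$ in the local strong stable manifold. The latter has codimension $d+1$ in the energy level
\[
\mathcal Z=\Big\{(x,\dot x):\ x\in B_l\setminus\{\bar a_l\},\ \tfrac12|\dot x|^2=\bar V(x)\Big\}.
\]
None of these sets depends on $\psi$. Let $\Theta(\psi,\xi,t)$ be the state at time $t>0$ of the solution for $\bar V+\psi$ that starts at $\xi\in\mathbb S^u$. Consider the open set on which $\Theta$ is defined, takes values in $\mathcal Z$, and is a submersion into $\mathcal Z$. In this set, $\Theta^{-1}(\mathbb S^{ss})$ is a $C^1$ submanifold of codimension $d+1$. Its projection to $\mathcal X$ is Fredholm of index $d-(d+1)=-1$, and so it has meagre range.

A connection $\gamma$ from $\bar a_k$ to $\bar a_l$ that violates \eqref{lead} gives a point of $\Theta^{-1}(\mathbb S^{ss})$. It remains to show that $\Theta$ is a submersion at this point. Take a tangent vector to $\mathcal Z$ at the end point. Let $z_1$ solve $\ddot z_1=\nabla^2(\bar V+\psi)(\gamma)z_1$ with this final value. Choose a short time interval in which $\gamma$ is inside the fixed ball and outside $\overline{\mathcal O}$, and a smooth function $\chi$ that rises from $0$ to $1$ within this interval. Put
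\[
z=\chi z_1,\qquad b=\ddot z-\nabla^2(\bar V+\psi)(\gamma)z .
\]
Then $b$ is supported in the short interval, and $b\cdot\dot\gamma=\frac d{dt}(\dot\gamma\cdot\dot z-\ddot\gamma\cdot z)$. The expression in parentheses vanishes at the initial time. It also vanishes at the final time, by tangency to $\mathcal Z$. Hence $\int b\cdot\dot\gamma\,dt=0$.

The connection is injective and $\dot\gamma\ne0$. So we can define, in a thin tube around the short arc,
\[
\psi'(\gamma(t)+n)=\int_{-\infty}^tb\cdot\dot\gamma\,ds+b(t)\cdot n,\qquad n\perp\dot\gamma(t),
\]
and cut off in $n$. This gives a $C^1$ function with $\nabla\psi'(\gamma)=b$ along the whole orbit segment. The linearized equation for the variation $\psi'$ has the solution $z$, and thus produces the prescribed tangent vector. Approximating $\psi'$ in $C^1$ by elements of $\mathcal X$, we see that the differential of $\Theta$ has dense range. It is onto because $\mathcal Z$ has finite dimension.

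Taking the union over all pairs $(k,l)$, we conclude that (R4) holds for all small $\psi$ outside a meagre subset of $\mathcal X$.
\end{proof}

By Lemmas \ref{lem-dense1} and \ref{lem-dense2}, there is $\psi\in C^r$ with $\|\psi\|_{C^r}<\varepsilon$ such that $L+\psi$ is regular. Mollification does not increase this norm, and the mollified functions converge to $\psi$ in $C^2(\R^d)$ because $r\ge3$. By Lemma \ref{lem-open}, we may therefore take $\psi$ smooth. This completes the proof of Theorem \ref{thm-gen}.

\begin{thebibliography}{99}
\small

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{BK} M.~Bardi and H.~Kouhkouh. Long-time behavior of deterministic mean field games with nonmonotone interactions. \emph{SIAM J. Math. Anal.}, 56:5079--5098, 2024.

\bibitem{BJ} E.~Bayraktar and J.~Jian. Uniform-in-time convergence and turnpike properties of linear-quadratic mean field control problems with common noise. arXiv:2601.07815.

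\bibitem{BCST} B.~Bonnet-Weill, G.~Colombo, D.~Shishmintsev, and E.~Tr\'elat. Exponential turnpike theorems for nonlinear deterministic meanfield optimal control problems. arXiv:2603.23303.

\bibitem{BP} J.~M. Borwein and D.~Preiss. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. \emph{Trans. Amer. Math. Soc.}, 303:517--527, 1987.

\bibitem{Car} P.~Cardaliaguet. Long time average of first order mean field games and weak KAM theory. \emph{Dyn. Games Appl.}, 3:473--488, 2013.

\bibitem{CFP} J.~A. Carrillo, A.~Figalli, and F.~S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. arXiv:1607.08660.

\bibitem{CCDE} A.~Cecchin, G.~Conforti, A.~Durmus, and K.~Eichinger. The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions. arXiv:2409.09193.

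\bibitem{CC} A.~Cesaroni and M.~Cirant. Brake orbits and heteroclinic connections for first order mean field games. arXiv:1912.05874.

\bibitem{DSS} R.~Dorfman, P.~A. Samuelson, and R.~M. Solow. \emph{Linear Programming and Economic Analysis}. McGraw-Hill, 1958.

\bibitem{FS} M.~Fornasier and F.~Solombrino. Mean-field optimal control. \emph{ESAIM Control Optim. Calc. Var.}, 20:1123--1152, 2014.

\bibitem{GHS} M.~Gugat, M.~Herty, and C.~Segala. The turnpike property for mean-field optimal control problems. arXiv:2303.02005.

\bibitem{HZ} M.~Herty and Y.~Zhou. Exponential turnpike property for particle systems and mean-field limit. arXiv:2406.17127.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Man} R.~Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity}, 9:273--310, 1996.

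\bibitem{Mat} J.~N. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \emph{Math. Z.}, 207:169--207, 1991.

\bibitem{Mes} R.~Meshulam. On products of contractions. \emph{Discrete Math.}, 154:307--310, 1996.

\bibitem{RR} L.~Rifford and R.~O. Ruggiero. Generic properties of closed orbits of Hamiltonian flows from Ma\~n\'e's viewpoint. \emph{Int. Math. Res. Not.}, 2012(22):5246--5265.

\bibitem{SSTC} L.~P. Shilnikov, A.~L. Shilnikov, D.~V. Turaev, and L.~O. Chua. \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}. World Scientific, 1998.

\bibitem{Sm} S.~Smale. An infinite dimensional version of Sard's theorem. \emph{Amer. J. Math.}, 87:861--866, 1965.

\bibitem{Tr} E.~Tr\'elat. Linear turnpike theorem. arXiv:2010.13605.

\bibitem{TZ} E.~Tr\'elat and E.~Zuazua. The turnpike property in finite-dimensional nonlinear optimal control. \emph{J. Differential Equations}, 258:81--114, 2015.

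\bibitem{WY} S.~Wang and W.~Yan. Turnpike-type chaoticity for mean field control problems. arXiv:2612.50142.

\end{thebibliography}

\end{document}
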